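# TIGHT STATISTICAL-QUERY DIMENSION EXPONENTS FOR NARROW RELU NETWORKS WITH MASSART NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Normalized, bias-free ReLU networks of fixed width can be learned from exact Gaussian examples in time polynomial in the dimension $d$ and the inverse squared error $1/\varepsilon$. We determine what happens when each label may be altered with probability at most $\eta\le1/4$. Already for three units, and for large $d$, every statistical query (SQ) learner has cost $d^{\Omega(\eta\varepsilon^{-1/3})}$. This exponent has the right order at every fixed width $k\ge3$: we give a proper learner of cost $d^{O_k(1+\eta\varepsilon^{-1/3})}$ times a large factor independent of $d$. Hence the SQ dimension exponent stays bounded exactly when $\eta=O(\varepsilon^{1/3})$. For noise that is also bounded and conditionally unbiased, we prove an SQ lower bound of $\min\{d^{\Omega(k)},\exp(\Omega_k(\eta^2/\varepsilon))\}$ at widths $k\ge6$. Under such noise, an SQ learner cannot have both a width-independent dimension exponent and polynomial dependence on $1/\varepsilon$.

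## 1 INTRODUCTION

A learning guarantee is most useful when it survives small errors in the data. A standard model of such errors is Massart noise (Massart & Nédélec, 2006): at every input, the label is correct with probability at least $1-\eta$. The target remains identifiable, so arbitrarily small error is still a meaningful goal. The issue is the computation needed to reach it.

We study this issue for signed sums of $k$ bias-free ReLUs under Gaussian inputs. With exact labels, filtered PCA has a fixed dimension exponent and exponential dependence on accuracy (Chen et al., 2022). Moment methods cost $(dk/\varepsilon)^{O(k)}$ (Diakonikolas & Kane, 2024). Answering a question of Chen et al. (2023), Anonymous (2027) obtained the advantages of both, with a proper learner of cost $g(k)\varepsilon^{-O(k^2)}\widetilde O(d^2)$. That learner applies a nonlinear statistic to the label, and its extension to noisy labels was left open.

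An extension might seem plausible, since a single ReLU can be learned in polynomial time under Massart noise (Diakonikolas et al., 2021b). We show that no SQ extension exists at any fixed positive noise rate. We also identify the dimension exponent that replaces the noiseless one.

### 1.1 MAIN RESULTS

Write $\sigma(t)=\max(t,0)$, and let $\mathcal F_k$ be the class of networks

$$F(x)=\sum_{i=1}^k a_i\sigma(\langle u_i,x\rangle),\qquad \|u_i\|\le1,\quad \sum_i|a_i|\le1.$$

Examples $(X,Y)$ are i.i.d. with $X\sim\mathcal N(0,I_d)$. The labels have *Massart noise of rate $\eta$* if

$$\mathbb P(Y\ne F(X)\mid X)\le\eta\quad\text{almost surely}.\tag{1}$$

A learner must return $h$ with $\mathbb E(h(X)-F(X))^2\le\varepsilon$, with probability at least $2/3$. An SQ learner (Kearns, 1998) adaptively chooses measurable functions $\Phi(x,y)\in[-1,1]$ and receives their means up to a tolerance $\tau$. Queries may depend on the label in any way. Its *cost* is the larger of $1/\tau$ and the number of queries.

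**Theorem 1 (Three units are hard).** *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$ and $0<\eta\le1/4$, and let $m$ be an even integer with*

$$2\le m\le\min\{c\,\eta\,\varepsilon^{-1/3},\ d^c\}.$$

*Every SQ learner for $\mathcal F_3$ under (1), proper or not, makes more than $2^{d^c}$ queries or uses tolerance below $d^{-m/8}$.*

For example, $\eta=d^{-a}$ and $\varepsilon=d^{-6a}$ force cost $2^{d^{\Omega(1)}}$ for every fixed $a>0$. With exact labels, the same accuracy takes polynomial time.

**Theorem 2 (A matching exponent).** *There is a computable function $g$ with the following property. Let $k,d\ge1$, $0<\varepsilon<1$, and $0\le\eta\le1/4$, and put*

$$M=g(k)\,(1+\eta\,\varepsilon^{-1/3}).$$

*Under (1), the class $\mathcal F_k$ can be learned with output in $\mathcal F_k$, using at most $\exp\big((2^M/\varepsilon)^{O(1)}\big)\,d^{M}$ examples and real-arithmetic operations. There is also an SQ learner with this cost.*

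Let $s(k,\varepsilon,\eta)$ be the infimum of the exponents $s$ for which SQ cost $d^s$ suffices in all large dimensions. For $k\ge3$ and $\eta\le1/4$, the two theorems give

$$1+s(k,\varepsilon,\eta)=\Theta_k\big(1+\eta\,\varepsilon^{-1/3}\big),$$

with no logarithmic loss. The obstruction is computational, since $O(kd\varepsilon^{-2}\log(2k/\varepsilon))$ examples suffice with unlimited time (Section 6.3).

The noise in Theorem 1 changes $\mathbb E[Y\mid X]$. Noise that preserves this mean is harmless to moment methods, but it still rules out the improvement of Anonymous (2027).

**Theorem 3 (Unbiased noise).** *For each $k\ge6$ there is $c_k>0$ such that the following holds for $0<\eta\le1/4$, $0<\varepsilon\le c_k$, and $d\ge1/c_k$. Suppose the labels are promised to satisfy (1), $\mathbb E[Y\mid X]=F(X)$, and $|Y-F(X)|\le\eta$. Every SQ learner for $\mathcal F_k$ still makes more than $2^{d^c}$ queries or uses tolerance below*

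$$d^{-k/36}+2\exp(-c_k\eta^2/\varepsilon).$$

Fix $\eta$ and take $\varepsilon=c_k\eta^2/(k\log d)$. Theorem 3 then excludes SQ cost $g(k)\varepsilon^{-h(k)}d^C$ for all functions $g,h$ and every constant $C$.

### 1.2 PROOF OVERVIEW

**Hiding a thin wedge.** Three units form a tent of height about $\delta$ on a wedge of angle about $\delta$. Its squared norm has order $\delta^3$. We copy its nonzero labels to other inputs, so that a hidden coordinate has $m$ Gaussian moments conditionally on the label. A reproducing kernel gives an explicit copying rule of rate $O(m\delta)$.

**No better hiding place exists.** A polynomial of degree $m$ can concentrate Gaussian mass at scale $m^{-1/2}$ anywhere within radius about $m^{1/2}$. By homogeneity, it resolves angles of order $1/m$. If such polynomials detect no missing direction, the missing coordinates matter only on a set of measure $O_k(\eta/m)$. A sum of ridge functions that is concentrated on so small a set has height $O_k(\eta/m)$. The squared error is therefore $O_k((\eta/m)^3)$.

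**Preserving the conditional mean.** For Theorem 3, we arrange ramps around a regular polygon. Symmetry removes the nonradial moments. Copied labels remove the radial ones, and a further correction restores the mean.

### 1.3 RELATED WORK

Table 1: Learning bias-free networks under Gaussian inputs. Lower bounds are for SQ learners and large $d$. Our results assume $\eta\le1/4$.

| Work | Width | Labels | Cost |
|---|---|---|---|
| Anonymous (2027) | $k$ | Exact | $g(k)\varepsilon^{-O(k^2)}\widetilde O(d^2)$ |
| Diakonikolas & Kane (2024) | $k$ | Exact or unbiased | $(dk/\varepsilon)^{O(k)}$ |
| Diakonikolas et al. (2021b) | $1$ | Massart | Polynomial |
| Theorem 1 | $\ge3$ | Massart | At least $d^{\Omega(\eta\varepsilon^{-1/3})}$ |
| Theorem 2 | $k$ | Massart | At most $C(k,\varepsilon)\,d^{O_k(1+\eta\varepsilon^{-1/3})}$ |
| Theorem 3 | $\ge6$ | Unbiased Massart | At least $\min\{d^{\Omega(k)},e^{\Omega_k(\eta^2/\varepsilon)}\}$ |

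**Massart noise and moment matching.** The SQ lower bound of Diakonikolas et al. (2022b) for one neuron uses a specially constructed input distribution. Under Gaussian inputs, Diakonikolas et al. (2022a) prove a quasi-polynomial lower bound for halfspaces with thresholds. The idea of hiding a small component inside a moment-matching mixture comes from Diakonikolas et al. (2017). Its label-by-label use in list-decodable regression (Diakonikolas et al., 2021a) is closest to ours. Here the added mass must obey (1) at every input, with optimal dependence on the degree. We pass from moment matching to hardness through a theorem of Diakonikolas et al. (2023).

**Networks.** The $d^{\Omega(k)}$ bound of Diakonikolas et al. (2020) covers queries linear in the label. We borrow its planar symmetry. The tent and the ramp both appear as examples in Anonymous (2027, Appendix D.2 and Equation (19)), where they serve other purposes. The learner of Diakonikolas & Kane (2024) only estimates correlations of $Y$ with polynomials. It therefore tolerates the noise of Theorem 3, so the exponent $\Omega(k)$ there has the right order.

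**Subspace search.** Our learner follows the iterative scheme of Diakonikolas et al. (2025), which conditions on cubes and label intervals and extracts influential directions. Their agnostic guarantee concerns loss against the noisy label, and does not give recovery of $F$ under (1). The new ingredient is the optimal degree in Proposition 11.

## 2 PRELIMINARIES

**Notation.** We write $\gamma$ and $\phi$ for the standard Gaussian measure and density. The norm $\|\cdot\|_2$ is that of $L_2(\gamma)$, and $\mathbb B_T$ is the centered closed ball of radius $T$. A polynomial is *centered* if its Gaussian mean is zero. The symbol $g$ denotes a computable function of $k$ that may increase from line to line. We treat symmetric eigendecomposition as a polynomial-time operation.

Let $V$ be the span of the target's weights, and let $P_W$ project onto a subspace $W$. The target is positively homogeneous and 1-Lipschitz, and $F=F\circ P_V$. Its residual variance is

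$$v_W(F)=\mathbb E\operatorname{Var}(F(X)\mid P_WX).$$

**The harmonic oscillator.** Let $\|\cdot\|_{dt}$ be the Lebesgue $L_2$ norm on $\mathbb R$. For $a>0$, the quadratic form

$$\mathcal E_a(\psi)=\|\psi'\|_{dt}^2+a^2\|t\psi\|_{dt}^2$$

has an orthonormal eigenbasis. Its $j$th element is $e^{-at^2/2}$ times a polynomial of degree $j$, and has eigenvalue $a(2j+1)$. Integrating $(\psi^2)'$ from both ends of the line gives

$$\sup\psi^2\le\|\psi\|_{dt}\,\|\psi'\|_{dt}.\tag{2}$$

**Hidden coordinates.** Let $(w,Z)\sim\mathcal N(0,I_{1+n})$, and let $Y$ be a label. We say that $Y$ *hides $Z$ to degree $m$ at $w$* if

$$\mathbb E[\varphi(Y)p(Z)\mid w]=0\tag{3}$$

for every bounded measurable $\varphi$ and every centered polynomial $p$ of degree at most $m$.

Let $B$ be a $(d-1)\times n$ matrix with orthonormal columns. We embed this model in $\mathbb R^d$ by writing $X=(w,X')$ and setting $Z=B^\top X'$. The embedding preserves membership in $\mathcal F_k$ and all our noise conditions.

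**Lemma 4 (Hiding implies hardness).** *There are absolute constants $c,d_0>0$ with the following property. Let $n\in\{1,2\}$ and $d\ge d_0$, and let $m$ be even with $2\le m\le d^c$. Suppose (3) holds for all $w$ outside a set of probability $\pi$, and*

$$\mathbb E\big(F(w,Z)-F(w,-Z)\big)^2>4\varepsilon.$$

*Then no algorithm with at most $2^{d^c}$ queries of tolerance at least $d^{-m/8}+2\pi$ learns every embedded copy of $F$.*

*Proof sketch.* Apply the theorem of Diakonikolas et al. (2023) conditionally on $(w,Y)$. The oracle can then answer independently of $B$, and no hypothesis is accurate for both $B$ and $-B$. Appendix A has the full proof.

## 3 HIDING A THREE-UNIT NETWORK

### 3.1 A BOUNDED REPRODUCING KERNEL

The copying rule rests on a weighted form of a classical estimate for Christoffel functions (see Nevai, 1986).

**Lemma 5.** *For each $m\ge0$ there is a continuous $K_m:\mathbb R^2\to\mathbb R$ such that, for all $t,z$ and every polynomial $p$ of degree at most $m$,*

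$$\mathbb E[K_m(t,Z)p(Z)]=\phi(t)p(t),\qquad |t\,K_m(t,z)|\le2m+3.$$

*Proof.* Let $K_m$ be the reproducing kernel of the subspace $E_m=\{p\phi:\deg p\le m\}$ of $L_2(dt)$. The identity is its reproducing property.

Take $\psi\in E_m$ of unit norm. Then $\mathcal E_1(\psi)\le2m+1$, so (2) gives $\sup\psi^2\le\sqrt{2m+1}$. Since $t\psi\in E_{m+1}$, the same argument gives

$$\sup(t\psi)^2\le\sqrt{2m+3}\,\|t\psi\|_{dt}^2\le(2m+3)^{3/2}.$$

Now $K_m(t,t)$ is the maximum of $\psi(t)^2$ over such $\psi$, and $K_m(t,z)^2\le K_m(t,t)K_m(z,z)$. Multiplying the two bounds proves the claim. □

### 3.2 THE CONSTRUCTION AND PROOF OF THEOREM 1

For $0<\delta\le1/2$, define

$$F(w,z)=\tfrac18\big[\sigma(z-w+\delta w)+\sigma(z-w-\delta w)-2\sigma(z-w)\big]=\tfrac18\big(\delta|w|-|z-w|\big)_+.\tag{4}$$

The inner weights have norm below $2$, so $F\in\mathcal F_3$ after rescaling. For $w\ne0$, the function $F(w,\cdot)$ is nonzero exactly on $I_w=\{t:|t-w|<\delta|w|\}$. We center the tent on the diagonal because this makes

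$$\int_{I_w}\frac{dt}{|t|}=\log\frac{1+\delta}{1-\delta}\le3\delta\tag{5}$$

independent of $w$.

**Proposition 6.** *Let $m\ge1$, $0<\eta\le1/4$, and $\delta=\eta/(30m)$. The network (4) has a label satisfying (1) that hides $Z$ to degree $m$ at every $w\neq0$.*

*Proof.* Fix $w\ne0$. For $t\in I_w$, put

$$\Gamma(t,z)=\frac{2m+3}{|t|}-K_m(t,z).$$

By Lemma 5 and (5), we have $\Gamma\ge0$ and $\int_{I_w}\Gamma(t,z)\,dt\le6(2m+3)\delta\le\eta$ for every $z$. Hence the right side of

$$s(z)=1-\int_{I_w}s(t)\Gamma(t,z)\,dt\tag{6}$$

defines a contraction, in the supremum norm, on measurable functions $s:\mathbb R\to[0,1]$. Its fixed point satisfies $s\ge1-\eta$. As a limit of iterates, it is jointly measurable in $(w,z)$.

Given $Z=z$, set $T=z$ with probability $s(z)$. Spread the remaining probability over $T\in I_w$ with density $s(t)\Gamma(t,z)$. By (6), the total mass is one. The label $Y=F(w,T)$ satisfies (1).

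Let $p$ be centered, of degree at most $m$. In (3) we may subtract a constant from $\varphi$ and assume $\varphi(0)=0$. Then only $T\in I_w$ contributes, and

$$\mathbb E[\varphi(Y)p(Z)\mid w]=\int_{I_w}\varphi(F(w,t))\,s(t)\,\Big(\phi(t)p(t)+\mathbb E[\Gamma(t,Z)p(Z)]\Big)\,dt.$$

The last factor vanishes by Lemma 5. □

*Proof of Theorem 1.* Use Proposition 6. On the event $1\le|w|\le2$, $|Z-w|\le\delta/2$, we have $F\ge\delta/16$. This event has probability $\Omega(\delta)$, so $\|F\|_2^2\ge c_1\delta^3$ for an absolute $c_1>0$.

The functions $F(w,z)$ and $F(w,-z)$ are never both nonzero. Their squared distance is therefore at least $2c_1\delta^3$. The hypothesis on $m$ gives $\varepsilon\le(30c\delta)^3$, so this distance exceeds $4\varepsilon$ when $c$ is small. Apply Lemma 4 with $n=1$ and $\pi=0$. □

The corruptions are small as well as rare: always $|Y-F|\le\delta|w|/8$.

## 4 UNBIASED NOISE AND PROOF OF THEOREM 3

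Let $q$ be the largest odd integer with $2q\le k$. Then $q\ge3$ and $q-1\ge2k/9$. Let $e_1,\dots,e_q\in\mathbb R^2$ be the unit vectors at angles $2\pi j/q$. For $0<\delta\le1$, define

$$F(w,z)=\frac1{4q}\sum_{j=1}^q\big[\sigma(\delta w+\langle e_j,z\rangle)-\sigma(\delta w-\langle e_j,z\rangle)\big].\tag{7}$$

After rescaling, $F\in\mathcal F_k$. Put $b=\delta|w|$, and let $\operatorname{clip}$ denote truncation to $[-1,1]$. Since $\sum_je_j=0$, for $w\ne0$ we have

$$F(w,z)=\frac{\delta w}{4q}\,h(z),\qquad h(z)=\sum_j\operatorname{clip}\big(\langle e_j,z\rangle/b\big).$$

Let $D$ be the union of the strips $|\langle e_j,z\rangle|<b$. A line through the origin that avoids the polygon's vertices splits them into groups of sizes $(q\pm1)/2$. Thus $h=\pm1$ outside $D$.

The rotation $O$ by $\pi/q$ maps $\{e_j\}$ to $\{-e_j\}$. Hence $OD=D$ and $h(Oz)=h(-z)=-h(z)$.

**Proposition 7.** *If $0<b\le\eta/g$, the network (7) has a label at $w$ that meets the three noise conditions of Theorem 3 and hides $Z$ to degree $q-1$.*

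*Proof.* Let $\mathcal P$ be the space of radial polynomials of degree below $q$. Take its reproducing kernel for the restriction of $\gamma$ to $\mathbb B_1\setminus D$. Multiply this kernel by $\mathbf 1\{z\in\mathbb B_1\setminus D\}$ and call the result $\chi(t,z)$. As $b\to0$, the Gram matrix of a fixed basis tends to a nonsingular matrix. So for $b\le1/g$,

$$\mathbb E[\chi(t,Z)p(Z)]=p(t)\quad(p\in\mathcal P),\qquad|\chi(t,z)|\le A(t):=g\cdot(1+\|t\|)^q.$$

Put $\theta=\int_DA\,d\gamma$. This is $O_k(b)$, so the hypothesis lets us assume $16\theta\le\eta$. Define

$$\omega(z)=\mathbf 1\{z\notin D\}+\int_D\chi(t,z)\,d\gamma(t).$$

This function vanishes on $D$ and lies in $[1/2,3/2]$ elsewhere. It satisfies $\mathbb E[\omega p]=\mathbb Ep$ for $p\in\mathcal P$.

We set $Y=\delta wL/(4q)$, where $L$ is drawn as follows. If $z\in D$, then $L=h(z)$. If $z\notin D$, there are three exclusive cases.

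1. Set $L=h(t)$, where $t\in D$ is drawn from the subprobability measure $(2A(t)\omega(z)-\chi(t,z))\,d\gamma(t)$. This measure is nonnegative, and its mass $\alpha(z)$ is at most $4\theta$.
2. Set $L=2h(z)$ with probability $6\theta\omega(z)+\alpha(z)/4$. Set $L=-2h(z)$ with probability $2\theta\omega(z)-\alpha(z)/4\ge0$.
3. Otherwise set $L=h(z)$.

The first two cases have total probability $\alpha+8\theta\omega\le16\theta\le\eta$. Case 1 contributes zero to the mean, because its measure is even in $t$ and $h$ is odd. Case 2 contributes $(\alpha+8\theta\omega)h(z)$. Hence $\mathbb E[L\mid z]=h(z)$. Also $|L-h(z)|\le q+1$, so $|Y-F|\le b\le\eta$.

It remains to check (3). The pairs $(Z,L)$ and $(OZ,-L)$ have the same law. Averaging a polynomial of degree below $q$ over the powers of $O^2$ makes it radial, so we may assume $p\in\mathcal P$. Applying $O$ once more lets us assume that $\varphi$, as a function of $L$, is even. Subtract a constant so that $\varphi(\pm1)=0$. For centered $p$, we then have

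$$\mathbb E[\varphi(L)p(Z)]=\int_D\varphi(h(t))\Big(p(t)+2A(t)\mathbb E[\omega p]-\mathbb E[\chi(t,Z)p(Z)]\Big)d\gamma(t)+8\theta\varphi(2)\mathbb E[\omega p]=0.\qquad\square$$

*Proof of Theorem 3.* If $1\le|w|\le2$ and $\min_j|\langle e_j,Z\rangle|\ge2$, then $|F|\ge\delta/(4q)$. Hence $\|F\|_2^2\ge\delta^2/g$. Choose $\delta=O_k(\sqrt\varepsilon)$ with $\|F\|_2^2>\varepsilon$. For small $c_k$ we have $\delta\le1$. Since $F(w,-z)=-F(w,z)$, the separation condition of Lemma 4 holds.

Use Proposition 7 where it applies, and exact labels at all other $w$. These other values have probability at most $\exp(-c_k\eta^2/\varepsilon)$. Apply Lemma 4 with $n=2$ and $m=q-1\ge2k/9$. □

## 5 WHAT LOW-DEGREE MOMENTS REVEAL

We turn to the upper bound. In this section $1\le n\le k$, $Z\sim\mathcal N(0,I_n)$, and $R$ is a positive integer. Set

$$m=4000k^2R^2,\qquad r=\sqrt k/R.\tag{8}$$

Call a polynomial *admissible* if it has degree at most $m$ and $\|p\|_2\le3^{m/2}$.

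**Lemma 8 (Polynomial localization).** *For every $\mu\in\mathbb B_{2R}$ there is an admissible $p_\mu\ge0$ with $\mathbb Ep_\mu=1$ such that*

$$\mathbb E\big[p_\mu(Z)\mathbf 1\{\|Z-\mu\|>r\}\big]\le\tfrac1{100},\qquad p_\mu\phi\ge(R/8)^n\ \text{ on }\mu+\mathbb B_{1/(2R)}.$$

*Proof sketch.* A bump of width $1/R$ at distance $O(R)$ has oscillator energy $O(R^2)$. Truncate its eigenfunction expansion and square it. Appendix B.1 has the full proof.

The next lemma is the main step. It shows that a piecewise affine function whose noisy label is nearly uncorrelated with these polynomials is nearly constant.

**Lemma 9 (Undetected functions are nearly constant).** *There is a computable $g_1(k)\ge2$ such that the following holds for $R\ge g_1(k)$. Let $f:\mathbb R^n\to\mathbb R$ be continuous, and affine on each cell of an arrangement of at most $k$ hyperplanes. Let $\rho>0$ and $0<\bar\eta\le1/3$. Suppose that*

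1. *$\mathbb P(|Y-f(z)|>\rho\mid Z=z)\le\bar\eta$ for almost every $z\in\mathbb B_{3R}$;*
2. *$|\operatorname{Cov}(\mathbf 1\{Y\in A\},p(Z))|\le\bar\eta/10$ for every Borel set $A$ and every admissible $p$.*

*Then for some $y_0$, the set where $|f-y_0|>3\rho$ occupies at most a fraction $g_1(k)\bar\eta/R^2$ of the volume of $\mathbb B_R$.*

*Proof.* **A common value.** For $\mu\in\mathbb B_{2R}$, consider the compact interval $J_\mu=f(\mu+\mathbb B_r)+[-\rho,\rho]$. The hypotheses and Lemma 8 give

$$\mathbb P(Y\in J_\mu)\ge\mathbb E[p_\mu(Z)\mathbf 1\{Y\in J_\mu\}]-\tfrac1{30}\ge\tfrac{99}{100}\cdot\tfrac23-\tfrac1{30}>\tfrac12.$$

These intervals therefore intersect pairwise, so they share a point $y_0$.

Let $S$ be the closed $2r$-neighborhood of the hyperplanes, and take $z\in\mathbb B_R\setminus S$. Then $f$ is affine on $z+\mathbb B_{2r}$. Let $e$ be a unit vector along its gradient, chosen arbitrarily if the gradient vanishes. We have

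$$J_{z+re}\subseteq[f(z)-\rho,\infty),\qquad J_{z-re}\subseteq(-\infty,f(z)+\rho].$$

Both intervals contain $y_0$, so

$$|f-y_0|\le\rho\quad\text{on }\mathbb B_R\setminus S.\tag{9}$$

**Exceptional labels cannot concentrate.** Put $b(z)=\mathbb P(|Y-y_0|>2\rho\mid Z=z)$ and $\theta=\mathbb Eb(Z)$. By (9), $b\le\bar\eta$ almost everywhere on $\mathbb B_R\setminus S$. For $\mu\in\mathbb B_{2R}$,

$$(R/8)^n\int_{\mu+\mathbb B_{1/(2R)}}b\,dz\le\mathbb E[p_\mu b]\le\theta+\bar\eta.$$

Let $1\le T\le R$. By a volume comparison, $S\cap\mathbb B_T$ is covered by $g\cdot(TR)^{n-1}$ balls of radius $1/(2R)$ with centers in $\mathbb B_T$. Hence

$$\int_{S\cap\mathbb B_T}b\,dz\le g\,T^{n-1}R^{-1}(\theta+\bar\eta).\tag{10}$$

**Exceptional labels are rare.** Take $T=2\sqrt k$. The polynomial $\|z\|^2/n$ is admissible, has mean one, and is at least $4$ outside $\mathbb B_T$. So the exterior of $\mathbb B_T$ contributes at most $(\theta+\bar\eta)/4$ to $\theta$. Using (10) and $\phi\le1$ for the interior, we obtain

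$$\theta\le\bar\eta+\big(\tfrac14+g/R\big)(\theta+\bar\eta).$$

For $R\ge4g$, this gives $\theta\le3\bar\eta$.

Finally, almost every point of $\mathbb B_R$ with $|f-y_0|>3\rho$ lies in $S$ and has $b\ge2/3$. By (10) with $T=R$, these points have volume at most $g\bar\eta R^{n-2}$. □

The last ingredient converts a bound on volume into a bound on height. It uses the fact that the network has one hidden layer.

**Lemma 10 (Height and volume).** *Let $G$ be a 2-Lipschitz linear combination of at most $2k$ bias-free ReLUs on $\mathbb R^N$, where $1\le N\le3k$. If $a=\max_{\mathbb B_1}|G|$, then*

$$\operatorname{vol}\{x\in\mathbb B_1:|G(x)|\ge a/g\}\ge a/g.$$

*Proof sketch.* A finite-difference identity spreads one large value of $G$ over part of a hyperplane. The Lipschitz bound thickens that set. Appendix B.2 has the full proof.

## 6 THE LEARNER AND PROOF OF THEOREM 2

### 6.1 DETECTING A MISSING DIRECTION

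For $0<\beta\le\eta\le1/4$, choose

$$R=\big\lceil g_1(k)\sqrt{\eta/\beta}\,\big\rceil,\qquad\rho=\beta^2,\qquad\kappa=\frac{\rho^2\beta}{27k},\qquad\lambda=\frac{\kappa\beta^2}{100\,J\,3^m}.$$

Here $m$ is given by (8), and $J$ is the size of the grid $(\rho/3)\mathbb Z\cap[-5R,5R]$. Let $\widetilde Y$ be a grid point nearest to $Y$.

Given a subspace $W$, tile it by cubes of diameter at most $\rho/3$, and retain those that meet $\mathbb B_R$. For a retained cube $C$ and a grid value $y$, consider the function

$$z\mapsto\mathbb P(\widetilde Y=y\mid P_WX\in C,\ P_{W^\perp}X=z)$$

on $W^\perp$. Let $q_{C,y}$ be its $L_2(\gamma)$ projection onto polynomials of degree at most $m$. Define

$$\Sigma_C=\sum_y\mathbb E\big[\nabla q_{C,y}\nabla q_{C,y}^\top\big].$$

Since $\sum_y\|q_{C,y}\|_2^2\le1$, the Hermite expansion gives $\operatorname{tr}\Sigma_C\le m$.

**Proposition 11.** *There is a computable $g_2(k)\ge1$ such that the following holds for every $W$. If $\operatorname{tr}(P_V\Sigma_C)\le\lambda$ for all retained cubes, then $v_W(F)\le g_2(k)\beta^3$.*

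*Proof.* Let $Q=P_{W^\perp}P_VP_{W^\perp}$, which has rank at most $k$. Let $U$ be spanned by its eigenvectors with eigenvalue at least $\kappa$. Put

$$F'=F\circ P_{W+U},\qquad\xi=\|P_VP_{(W+U)^\perp}X\|.$$

Then $|F(X)-F'(X)|\le\xi$ and $\mathbb E\xi^2\le k\kappa$. Moreover, $\xi$ is independent of $P_{W+U}X$. If $U=\{0\}$, then $v_W(F)\le k\kappa\le\beta^3$ and we are done. Assume otherwise.

Fix $w\in W\cap\mathbb B_R$, and condition on $P_WX$ lying in the cube $C$ that contains $w$. We apply Lemma 9 with $Z=P_UX$, $f(z)=F(w+z)$, label $\widetilde Y$, and $\bar\eta=4\eta/3$.

Suppose $\|Z\|\le3R$, $Y=F(X)$, and $\xi\le\rho/3$. Then $|Y-f(Z)|\le2\rho/3$ and $|Y|\le5R$, so $|\widetilde Y-f(Z)|\le\rho$. Markov's inequality gives $\mathbb P(\xi>\rho/3)\le\beta/3\le\eta/3$. This verifies the first hypothesis.

For the second, let $p$ be an admissible polynomial on $U$. Its covariance with $\mathbf 1\{\widetilde Y=y\}$ equals its covariance with $\mathbb E[q_{C,y}\mid Z]$. By the Gaussian Poincaré and Jensen inequalities, this covariance has magnitude at most $\|p\|_2(\mathbb E\|P_U\nabla q_{C,y}\|^2)^{1/2}$. Also

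$$\kappa\operatorname{tr}(P_U\Sigma_C)\le\operatorname{tr}(Q\Sigma_C)=\operatorname{tr}(P_V\Sigma_C)\le\lambda.$$

Summing over $y\in A$ and applying Cauchy–Schwarz gives

$$|\operatorname{Cov}(\mathbf 1\{\widetilde Y\in A\},p)|\le3^{m/2}\sqrt{J\lambda/\kappa}=\beta/10.$$

Lemma 9 now shows that $F(w+\cdot)$ is within $3\rho$ of a constant on all but a fraction $\beta$ of $U\cap\mathbb B_R$. This holds for every $w\in W\cap\mathbb B_R$.

Define

$$G(w,z,z')=F(w+z)-F(w+z')\quad\text{on }(P_WV)\times U\times U.$$

This function satisfies the assumptions of Lemma 10. We have $|G|>6\rho$ on at most a fraction $2\beta$ of the product of the three balls of radius $R$. Rescaling by $1/R$ gives

$$\operatorname{vol}\{x\in\mathbb B_1:|G(x)|>6\rho\}\le g\beta.$$

By Lemma 10, $\max_{\mathbb B_1}|G|\le g(\rho+\beta)\le g\beta$. Therefore $\int_{\mathbb B_1}G^2\le g(\rho^2+\beta^3)$, and homogeneity gives $\|G\|_2^2\le g\beta^3$.

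The value $F(w+z)$ depends on $w\in W$ only through its projection onto $P_WV$. Hence $v_W(F')=\|G\|_2^2/2$. We conclude that $v_W(F)\le2v_W(F')+2k\kappa\le g\beta^3$. □

### 6.2 SEARCHING FOR THE SUBSPACE

Set $v=\varepsilon/256$ and $\beta=(v/g_2(k))^{1/3}$. Replace $\eta$ by $\max\{\eta,\beta\}$, which is at most $1/4$ and preserves (1). In terms of the original rate,

$$m\le g\cdot(1+\eta\varepsilon^{-1/3}).$$

**Algorithm 1.**

1. Build a tree of subspaces with root $\{0\}$ and depth $\lceil8km/\lambda\rceil+1$, using steps 2 and 3 at each node.
2. At node $W$, estimate each $\Sigma_C$ by a symmetric matrix on $W^\perp$, with operator error at most $\lambda/(4k)$.
3. Let $E_C$ be spanned by the eigenvectors of this estimate with eigenvalue at least $\lambda/(2k)$. If $\dim E_C\le4km/\lambda$, create the child $W\oplus E_C$.
4. Extend every node $W$ to a space $S_W$ of dimension $\min\{\dim W+k,d\}$. List a $\sqrt v$-net, in $\|\cdot\|_2$, of the networks in $\mathcal F_k$ with weights in $S_W$.
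5. Select one listed network by the rule of Section 6.3.

Assume that all estimates are accurate. The quadratic form of $\Sigma_C$ is then at least $\lambda/(4k)$ on unit vectors of $E_C$. Since $\operatorname{tr}\Sigma_C\le m$, every child is created.

If $v_W(F)>v$, Proposition 11 gives a cube with $\operatorname{tr}(P_V\Sigma_C)>\lambda$. For this cube,

$$\Sigma_C\preceq(m+1)P_{E_C}+\frac{3\lambda}{4k}I,\qquad\text{so}\qquad\operatorname{tr}(P_VP_{E_C})\ge\frac{\lambda}{8m}.$$

Passing to the corresponding child increases $\operatorname{tr}(P_VP_W)$ by at least $\lambda/(8m)$. This trace never exceeds $k$, so some node has $v_W(F)\le v$.

At that node we use a simple variant of the rotation lemma of Anonymous (2027, Lemma 5). Choose an orthogonal map that fixes $W$ pointwise and sends $P_{W^\perp}V$ into $S_W$. Applying it to the weights gives a network in $\mathcal F_k$ with weights in $S_W$. Both networks lie within $\sqrt v$ of $\mathbb E[F(X)\mid P_WX]$. Thus the list contains a network $H_*$ with

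$$\|F-H_*\|_2\le3\sqrt v.$$

### 6.3 SELECTING A NETWORK

Corrupted labels can distort squared loss, so we compare candidates in pairs, as in Scheffé selection (Devroye & Lugosi, 2001). Define

$$\ell(H,H')=\mathbb E\Big[(H-H')^2\Big(\mathbf 1\{|Y-H'|\le|Y-H|\}-\tfrac14\Big)\Big],$$

where the networks are evaluated at $X$. Estimate every $\ell(H,H')$ within $v$. Return a candidate $\widehat F$ that minimizes the estimated value of $\max_{H'}\ell(\widehat F,H')$.

*Proof of Theorem 2.* On a clean example, $|Y-H'|\le|Y-H_*|$ implies $|H_*-H'|\le2|F-H_*|$. By (1), corrupted examples contribute at most $\|H_*-H'\|_2^2/4$ to the indicator term. Hence $\ell(H_*,H')\le36v$ for every $H'$. The selection rule then gives $\ell(\widehat F,H_*)\le38v$.

For each pair, at least one of the two opposite indicators equals one. Therefore

$$\tfrac12\|\widehat F-H_*\|_2^2\le\ell(\widehat F,H_*)+\ell(H_*,\widehat F)\le74v.$$

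It follows that $\|\widehat F-F\|_2\le16\sqrt v=\sqrt\varepsilon$. Appendix C bounds the cost of making all estimates accurate with probability at least $2/3$. □

The same rule can be applied to a net of all of $\mathcal F_k$. With median-of-means estimates, it uses $O(kd\varepsilon^{-2}\log(2k/\varepsilon))$ examples, as claimed in Section 1.1.

## 7 CONCLUSION

For normalized, bias-free networks of fixed width at least three, with Gaussian inputs and Massart rate $\eta\le1/4$, the SQ dimension exponent has order $\eta\varepsilon^{-1/3}$ once this quantity is large. A three-unit tent is thus a worst case at every fixed width, up to a width-dependent factor in the exponent. Even unbiased noise prevents SQ learners from matching the noiseless guarantee.

The lower bounds do not cover algorithms outside the SQ model, such as lattice methods. Theorem 2 matches only the exponent of $d$, and its prefactor can be doubly exponential in $\varepsilon^{-1/3}$. We have not determined the best prefactor, the dependence of the exponent on $k$, or the complexity at width two.

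## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been machine-checked.

## A FROM MOMENT MATCHING TO HARDNESS

We use Proposition 3.1 of Diakonikolas et al. (2023), with its parameters set to $\lambda=1/10$, $c=1/50$, and $\nu=0$.

**Cited result.** *Let $N$ exceed an absolute constant, let $n\in\{1,2\}$, and let $m\le N^{1/11}$ be a positive even integer. Let $A$ be any distribution on $\mathbb R^n$ whose moments through degree $m$ are those of the standard Gaussian. For an orthonormal frame $B\in\mathbb R^{N\times n}$, let $P_B^A$ have law $A$ along $B$ and an independent standard Gaussian law on the orthogonal complement. For every measurable $f:\mathbb R^N\to[-1,1]$, a uniformly random $B$ satisfies*

$$\big|\mathbb E_{P_B^A}f-\mathbb E_\gamma f\big|\le\frac{\Gamma((m+n)/2)}{\Gamma(n/2)}\,N^{-0.205m}$$

*except with probability $2^{-N^{\Omega(1)}}$. Here $\Gamma$ is Euler's gamma function.*

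*Proof of Lemma 4.* Take $N=d-1$. The gamma ratio is at most $m^{m/2}\le N^{m/22}$. For large $d$, the displayed error is therefore at most $d^{-m/7}$. The failure probability is at most $2^{-d^{c_0}}$ for an absolute $c_0>0$. Put $c=\min\{c_0/2,1/12\}$.

Let $\mathcal D_B$ be the embedded distribution. Let $\mathcal D_0$ give $(w,Y)$ the same law, with $X'$ an independent standard Gaussian. Call $w$ *good* if (3) holds there. For almost every $(w,Y)$ with $w$ good, the conditional law of $X'$ under $\mathcal D_B$ is $P_B^A$. Here $A$ matches $m$ moments and does not depend on $B$.

Fix a query $\Phi$. Let $\Delta(B)$ be the probability over $(w,Y)$ that $w$ is good and the two conditional means of $\Phi$ differ by more than $d^{-m/7}$. Fubini's theorem gives $\mathbb E_B\Delta\le2^{-d^{c_0}}$. By Markov's inequality, outside a set of frames of probability $2^{-d^{c_0}/2}$,

$$|\mathbb E_{\mathcal D_B}\Phi-\mathbb E_{\mathcal D_0}\Phi|\le d^{-m/7}+2\cdot2^{-d^{c_0}/2}+2\pi\le d^{-m/8}+2\pi.$$

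Let the oracle return $\mathbb E_{\mathcal D_0}\Phi$ whenever this answer is valid, and the true mean otherwise. Fix the algorithm's random seed, and run it on the answers from $\mathcal D_0$. This determines at most $2^{d^c}$ queries and a hypothesis. By a union bound, the run on $\mathcal D_B$ is identical for all but an $o(1)$ fraction of frames.

The targets for $B$ and $-B$ are more than $2\sqrt\varepsilon$ apart. The hypothesis is therefore accurate for at most half of all frames. Averaging over seeds bounds the mean success probability by $1/2+o(1)<2/3$. □

## B LOCALIZATION AND RIDGE FUNCTIONS

### B.1 PROOF OF LEMMA 8

First take $n=1$. Let $\psi(t)=\sqrt R\cos(\pi R(t-\mu)/2)$ for $|t-\mu|\le1/R$, and let $\psi=0$ elsewhere. Then $\|\psi\|_{dt}=1$ and

$$\mathcal E_{1/2}(\psi)\le\pi^2R^2/4+9R^2/4\le5R^2.$$

Let $\psi_N$ be its projection onto the eigenfunctions of index at most $N=2000kR^2$. The remainder $e=\psi-\psi_N$ satisfies

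$$\|e\|_{dt}^2\le\frac{5R^2}N=\frac1{400k},\qquad\|e'\|_{dt}^2\le\mathcal E_{1/2}(e)\le5R^2.$$

By (2), $\sup e^2\le\sqrt5R/20<R/8$. On $|t-\mu|\le1/(2R)$ we have $\psi\ge\sqrt{R/2}$, and hence $\psi_N^2\ge R/8$.

The probability density $\psi_N^2/\|\psi_N\|_{dt}^2$ equals $q^2\phi$ for a polynomial $q$ of degree at most $N$. It is at least $R/8$ on $|t-\mu|\le1/(2R)$. Its mass outside $|t-\mu|\le1/R$ is at most

$$\frac{\|e\|_{dt}^2}{1-\|e\|_{dt}^2}\le\frac1{100k}.$$

For general $n$, multiply these densities over the coordinates. This gives $p_\mu=q^2$ with $\deg q\le m/2$ and $\|q\|_2=1$, and both displayed properties follow. Gaussian hypercontractivity gives $\|p_\mu\|_2=\|q\|_4^2\le3^{m/2}$. □

### B.2 PROOF OF LEMMA 10

Assume $a>0$. Let $v_1,\dots,v_j$ be the nonzero inner weights, where $j\le2k$. By homogeneity, some $x_0$ of norm $1/2$ has $|G(x_0)|=a/2$.

Draw independent vectors $h_i$, each uniform in the ball of radius $1/(4j)$ in $v_i^\perp$. Write $h_S=\sum_{i\in S}h_i$. The difference operator in direction $h_i$ annihilates the $i$th unit. Composing these operators gives a standard identity for ridge functions (see Pinkus, 2015):

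$$\sum_{S\subseteq\{1,\dots,j\}}(-1)^{|S|}G(x_0+h_S)=0.$$

On every outcome, some nonempty $S$ therefore has $|G(x_0+h_S)|\ge a2^{-j-1}$. One fixed nonempty $S$ has this property with probability at least $2^{-j}$.

Choose $i\in S$, and fix the other increments so that the conditional probability is still at least $2^{-j}$. We obtain a subset of an affine hyperplane on which $|G|\ge a2^{-j-1}$. It lies in $\mathbb B_{3/4}$ and has $(N-1)$-dimensional volume at least $1/g$. When $N=1$, it is a single point.

Thicken this set by $a2^{-j-3}$ in the normal direction. Since $a\le2$, the result stays in $\mathbb B_1$. It has volume at least $a/g$, and the Lipschitz bound gives $|G|\ge a2^{-j-2}$ on it. □

## C ESTIMATION AND COMPLEXITY

Choose $g$ in Theorem 2 so that $M$ exceeds $g_2(k)$ and a large absolute multiple of $m$. Put $\Lambda=2^M/\varepsilon$. Then $1/\lambda$, $J$, the depth of the tree, and the dimension of every node are at most $\Lambda^{O(1)}$.

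At a node of dimension $s\ge1$, use cubes of side $\rho/(3\sqrt s)$. At most $O(R\sqrt s/\rho)^s$ cubes are retained. Each has probability at least

$$\Big(\frac{\rho}{3\sqrt{2\pi s}}\Big)^se^{-(R+1)^2/2}.$$

At dimension zero there is one cube, of probability one. Rounding coefficients and weight coordinates toward zero gives a net of size at most $(2k(s+k)/v)^{O(k(s+k))}$. Thus the number of nodes, the number of candidates, and the inverse cube probabilities are all at most $\exp(\Lambda^{O(1)})$.

For a fixed cube, the polynomials $q_{C,y}$ have at most $J(d+1)^m$ coefficients in an orthonormal Hermite basis $(h_\alpha)$. Each is the mean of

$$\frac{\mathbf 1\{P_WX\in C,\ \widetilde Y=y\}\,h_\alpha(P_{W^\perp}X)}{\mathbb P(P_WX\in C)},$$

whose second moment is at most the inverse cube probability. The denominator is a product of one-dimensional Gaussian integrals and can be computed to the required accuracy.

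The full coefficient vector has norm at most one, and $\mathbb E\|\nabla q\|^2\le m\|q\|_2^2$ for polynomials of degree at most $m$. A Euclidean error $\zeta\le1$ in this vector therefore changes $\Sigma_C$ by at most $3m\zeta$ in operator norm. So $\zeta=\lambda/(12km)$ suffices. The selection statistics have second moment $O(1)$, because networks in $\mathcal F_k$ have uniformly bounded fourth moments.

Use fresh examples at each node and for the selection. By Chebyshev's inequality and a union bound, $\exp(\Lambda^{O(1)})d^{O(m)}$ examples make all estimates accurate with probability at least $2/3$. The operation count has the same form.

For the SQ version, consider a statistic with second moment at most $A$. Clipping it at magnitude $2A/\zeta$ changes its mean by at most $\zeta/2$. One rescaled query of tolerance $\zeta^2/(4A)$ then estimates the original mean within $\zeta$. This gives the same bound on SQ cost. □
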